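# A Short Proof of Element-wise Finite-Time and Fixed-Time Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Element-wise dual-power gradient flows reach the minimum of a Polyak-Łojasiewicz (PL) objective in finite time. When one power is superlinear, this time is bounded independently of the initialization. Existing proofs combine Hölder-type power-sum inequalities with Lyapunov stability lemmas. We prove the main theorem of *Scalable Element-wise Finite-Time Optimization for Deep Neural Networks* in three displayed inequalities, with no auxiliary lemma. A single gradient coordinate supplies the required superlinear decay, and the fixed-time bound follows by examining the loss at a single prescribed instant. The proof improves the stated constants and needs neither Lipschitz nor bounded gradients. The same inequalities show that the fixed settling time grows at most logarithmically with the dimension, and a family of well-conditioned quadratics shows that this order is optimal.

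## 1 INTRODUCTION

Continuous-time models make many guarantees for training algorithms easier to see. Under the PL condition, ordinary gradient flow reduces the optimality gap exponentially, but in general never closes it. Rescaling the gradient by two powers of its norm closes the gap within a fixed time (Garg & Panagou, 2021; Budhraja et al., 2022). The paper *Scalable Element-wise Finite-Time Optimization for Deep Neural Networks*, cited below as [EFT], applies the two powers to each coordinate separately:

$$\dot{\mathbf w}=-F(\mathbf g),\qquad F(z)=\operatorname{sign}(z)\left(c_1|z|^{p_2}+c_2|z|^{2-p_1}\right). \tag{1}$$

Here $\mathbf g=\nabla\mathcal L(\mathbf w)$, the map $F$ acts element-wise, $c_1,c_2>0$, $p_2\in(0,1)$ and $p_1<2$. Its main result, Theorem 1, gives explicit finite-time and fixed-time bounds for (1). The proof uses a power-sum inequality twice, a comparison of norms, and a separate stability lemma for each regime.

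This raises the question: *How much of that apparatus does the theorem need?* We contribute the following:

1. **A proof without auxiliary lemmas**: We obtain both regimes with better constants and fewer hypotheses. The only calculus required is the chain rule and the mean value theorem.

2. **The optimal dependence on dimension**: As a by-product, we reduce the fixed-time bound from a power of the dimension $d$ to $O(\log d)$, and we give a matching example. The main proof does not depend on this addition.

## 2 RELATED WORK

**Finite-Time and Fixed-Time Gradient Flows:** Cortés (2006) and Romero & Benosman (2020) proved finite-time convergence of normalized and rescaled flows. The Powerball method of Yuan et al. (2016) uses one element-wise power, and its flow converges in finite time under strong convexity. The closest earlier work is GenFlow (Baranwal et al., 2022, Theorem 1), which is (1) with $c_1=c_2=1$ and $p_1<1$. Theirs is the simplest earlier proof we know. They differentiate the optimality gap, apply two power-sum inequalities obtained from Hölder's inequality, and invoke the fixed-time lemma of Polyakov (2012). We use the same Lyapunov function. Our dimension-free estimate for the first power also appears in their proof, and we verify it by the usual one-line argument.

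**Settling-Time Estimates:** Differentiating a power of a Lyapunov function is classical (Bhat & Bernstein, 2000). Using one power above level $1$ and the other below it is the idea of Polyakov (2012), and our last step is a rearrangement of that idea. Aldana-López et al. (2019) sharpen the scalar estimate by evaluating the settling-time integral. Garg (2026, Theorem 2) treats both regimes through a comparison solution and an improper integral.

## 3 PROBLEM FORMULATION AND THEORETICAL FRAMEWORK

Let $\mathcal L:\mathbb R^d\to\mathbb R$ be continuously differentiable with minimum value $\mathcal L^*$. A *trajectory* is any $C^1$ solution of (1) on $[0,\infty)$. One exists from every initial point (Appendix A), and we do not need uniqueness. Write

$$V(t)=\mathcal L(\mathbf w(t))-\mathcal L^*,\qquad V_0=V(0).$$

**Definition 1** (Settling Time). *The settling time of a trajectory is $T^*=\sup\{t\ge0:V(t)>0\}$, with $\sup\emptyset=0$.*

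If $T^*$ is finite, continuity gives $\mathcal L(\mathbf w(t))=\mathcal L^*$ for every $t\ge T^*$. The gradient vanishes at these times, so the trajectory rests at a minimizer.

## 4 METHODOLOGY

### 4.1 ASSUMPTION AND CONSTANTS

We keep only the second of the three conditions in Assumption 1 of [EFT].

**Assumption 1.** *There is $\mu>0$ such that $\|\nabla\mathcal L(\mathbf w)\|^2\ge2\mu(\mathcal L(\mathbf w)-\mathcal L^*)$ for all $\mathbf w$.*

Set

$$\gamma_1=\frac{1+p_2}{2},\qquad \gamma_2=\frac{3-p_1}{2},\qquad a_1=c_1(2\mu)^{\gamma_1},\qquad a_2=c_2\Big(\frac{2\mu}{d}\Big)^{\gamma_2},\qquad \tau_j=\frac1{a_j|1-\gamma_j|}.$$

Both exponents are positive and $\gamma_1<1$. We use $\tau_2$ only when $p_1<1$, that is, when $\gamma_2>1$.

### 4.2 MAIN CONVERGENCE RESULT

**Theorem 1.** *Under Assumption 1, every trajectory of (1) satisfies the following.*

*(i) Finite-time convergence: for every $p_1<2$, we have $T^*\le\tau_1V_0^{1-\gamma_1}$.*

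*(ii) Fixed-time convergence: if $p_1<1$, then also $T^*\le\tau_1+\tau_2$.*

*Proof.* Put $x_i=g_i^2$ and $S=\sum_i x_i\ge2\mu V$. The chain rule gives $-\dot V=\sum_i(c_1x_i^{\gamma_1}+c_2x_i^{\gamma_2})\ge0$. Fix any $T$ with $V(T)>0$ and work on $[0,T]$, where $V$ and $S$ are therefore positive.

Every $x_i$ is at most $S$, so $x_i^{\gamma_1}\ge x_iS^{\gamma_1-1}$. Some $x_i$ is at least $S/d$, and for the second power we keep only that coordinate:

$$-\dot V\ \ge\ c_1S^{\gamma_1}+c_2(S/d)^{\gamma_2}\ \ge\ a_1V^{\gamma_1}+a_2V^{\gamma_2}. \tag{2}$$

By (2), the function $V^{1-\gamma_1}$ has slope at most $-1/\tau_1$. It is positive at time $T$, so

$$V(t)^{1-\gamma_1}>(T-t)/\tau_1. \tag{3}$$

Taking $t=0$ proves (i).

If $\gamma_2>1$, then by (2) the function $V^{1-\gamma_2}$ has slope at least $1/\tau_2$. It is positive at time $0$, so

$$V(t)^{1-\gamma_2}>t/\tau_2. \tag{4}$$

If $T\ge\tau_1+\tau_2$, then (3) gives $V(\tau_2)>1$ while (4) gives $V(\tau_2)<1$. This contradiction proves (ii). $\square$

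**Remark 1** (The bounds stated in [EFT]). Part (ii) of the original theorem asserts

$$T^*\le\frac1{\alpha_1(1-\gamma_1)}+\frac1{\alpha_2(\gamma_2-1)},\qquad \alpha_1=c_1d^{-\frac{1-p_2}2}(2\mu)^{\gamma_1},\quad \alpha_2=c_2d^{p_1-2}(2\mu)^{\gamma_2}.$$

This follows from Theorem 1(ii), because $a_1/\alpha_1=d^{(1-p_2)/2}\ge1$ and $a_2/\alpha_2=d^{(1-p_1)/2}\ge1$. Part (i) asserts finite-time convergence with

$$T^*\le d^{p_2}\,\tau_1V_0^{1-\gamma_1}+\frac{V_0^{1-\gamma_2}}{\alpha_2(1-\gamma_2)}. \tag{5}$$

For $1<p_1<2$ the last term is nonnegative, so Theorem 1(i) implies (5).

For $p_1\le1$ the printed formula needs a correction. At $p_1=1$ it divides by zero. For $p_1<1$ its right side tends to $-\infty$ as $V_0\downarrow0$. It therefore fails for $\mathcal L(w)=w^2/2$, whose gradient is bounded along each trajectory. Theorem 1(i) shows that the last term can be deleted for all $p_1<2$, together with the factor $d^{p_2}$.

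### 4.3 DEPENDENCE ON THE DIMENSION

The fixed-time bounds of [EFT], GenFlow and Theorem 1 all grow like a power of $d$. Evaluating (3) and (4) at two different instants gives a better order.

**Theorem 2** (Logarithmic Upper Bound). *Under Assumption 1, if $p_1<1$, every trajectory satisfies*

$$T^*\le\frac1{2\mu}\left[\frac1{c_1(1-\gamma_1)}+\frac1{c_2(\gamma_2-1)}+\frac{\gamma_2\ln d}{(\gamma_2-1)\min\{c_1,c_2\}}\right].$$

**Theorem 3** (Matching Lower Bound). *Let $d=2^{n+1}-1$ with $n\ge1$. There are a quadratic objective with Hessian spectrum in $[3-2\sqrt2,\,3+2\sqrt2]$ and an initial point such that, for all admissible parameters, every trajectory from that point satisfies $\|\mathbf g(t)\|_\infty\le1$ and*

$$T^*\ge\frac{\log_2(d+1)}{3(c_1+c_2)}.$$

*Proof.* Appendices B and C prove Theorems 2 and 3, respectively. $\square$

**Remark 2.** The PL, smoothness and gradient constants in Theorem 3 do not depend on $d$. Thus element-wise updates do not give a dimension-free fixed settling time, and the worst case has order $\log d$. We have not found this order stated in earlier work.

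## 5 DISCUSSION

Table 1 compares the ingredients of the three proofs.

Table 1: Steps used after differentiating the optimality gap, in addition to the PL condition.

| | [EFT], Appendices B and C | Baranwal et al. (2022) | Section 4.2 |
|---|---|---|---|
| First power | Power-sum inequality, then $\ell_1\ge\ell_2$ | Concave power-sum inequality | Every $x_i\le S$ |
| Second power | Power-sum inequality, then $\ell_1\ge\ell_2$ | Convex power-sum inequality | Some $x_i\ge S/d$ |
| Finite time | Lemma proved by separating variables | No bound stated for $1\le p_1<2$ | (3) at $t=0$ |
| Fixed time | Lemma proved by integrating two phases | Polyakov's lemma, cited | (3) and (4) at $t=\tau_2$ |

The GenFlow proof is already short once its lemmas are granted. Ours has about the same length with nothing left to cite, for two reasons.

*One Coordinate:* Hölder's inequality is unnecessary, because a single coordinate already gives a better constant than the theorem asks for. Our $a_2$ is smaller than the GenFlow coefficient by a factor $d$. Theorems 2 and 3 show that it still suffices for the optimal order in $d$.

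*One Instant:* Inequalities (3) and (4) hold on the same interval, so they can be tested against each other at a time chosen in advance. We need no comparison solution, improper integral or crossing time, and no distinction between $V_0\le1$ and $V_0>1$.

Our results concern the continuous-time flow (1). The separate momentum statements of [EFT], its Theorems 2 and 3, fail on a scalar quadratic, as Appendix D shows.

## 6 CONCLUSION

The element-wise convergence theorem rests on two facts. The largest of finitely many nonnegative numbers lies between their mean and their sum, and a positive function cannot keep decreasing at a fixed rate. These facts give both settling-time bounds under the PL condition alone. Combined with the flow's exponential decay, they also give the optimal logarithmic dependence on dimension.

## REFERENCES

[EFT] *Scalable Element-wise Finite-Time Optimization for Deep Neural Networks.* Manuscript, authors not listed.

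R. Aldana-López, D. Gómez-Gutiérrez, E. Jiménez-Rodríguez, J. D. Sánchez-Torres, and M. Defoort. Enhancing the settling time estimation of a class of fixed-time stable systems. *Int. J. Robust Nonlinear Control*, 29:4135–4148, 2019.

M. Baranwal, P. Budhraja, V. Raj, and A. R. Hota. Generalized gradient flows with provable fixed-time convergence and fast evasion of non-degenerate saddle points. arXiv:2212.03765, 2022.

S. P. Bhat and D. S. Bernstein. Finite-time stability of continuous autonomous systems. *SIAM J. Control Optim.*, 38(3):751–766, 2000.

P. Budhraja, M. Baranwal, K. Garg, and A. Hota. Breaking the convergence barrier: Optimization via fixed-time convergent flows. *AAAI*, 2022.

J. Cortés. Finite-time convergent gradient flows with applications to network consensus. *Automatica*, 42(11):1993–2000, 2006.

K. Garg. Equivalence of finite- and fixed-time stability to asymptotic stability. arXiv:2603.22802, 2026.

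K. Garg and D. Panagou. Fixed-time stable gradient flows: Applications to continuous-time optimization. *IEEE Trans. Automat. Control*, 66(5):2002–2015, 2021.

H. Kesten. Symmetric random walks on groups. *Trans. Amer. Math. Soc.*, 92:336–354, 1959.

C. J. Maddison, D. Paulin, Y. W. Teh, B. O'Donoghue, and A. Doucet. Hamiltonian descent methods. arXiv:1809.05042, 2018.

A. Polyakov. Nonlinear feedback design for fixed-time stabilization of linear control systems. *IEEE Trans. Automat. Control*, 57(8):2106–2110, 2012.

O. Romero and M. Benosman. Finite-time convergence in continuous-time optimization. *ICML*, 2020.

X. Shi. Finite-time stabilization of inertial optimization dynamics via nonlinear feedback. arXiv:2612.00819, 2026.

J. L. Vázquez. *The Porous Medium Equation: Mathematical Theory.* Oxford University Press, 2007.

Y. Yuan, M. Li, J. Liu, and C. J. Tomlin. On the Powerball method for optimization. arXiv:1603.07421, 2016.

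## A EXISTENCE OF TRAJECTORIES

The original theorem presupposes solutions on $[0,\infty)$. We check that they exist without the hypotheses we dropped. The right side of (1) is continuous, so Peano's theorem gives a local solution. Since $s^q\le1+s^{1+q}$ for $s\ge0$ and $q>0$, each coordinate satisfies $|\dot w_i|\le c_1+c_2-\dot V$. Hence

$$\|\mathbf w(t)-\mathbf w(0)\|_\infty\le(c_1+c_2)t+V_0.$$

Solutions thus stay bounded on bounded time intervals, and each extends to $[0,\infty)$.

## B PROOF OF THEOREM 2

*Proof.* Put $c=\min\{c_1,c_2\}$ and $\sigma_j=1/(2\mu c_j|1-\gamma_j|)$. It suffices to bound any $T>\sigma_1+\sigma_2$ with $V(T)>0$. Inequality (3) at $t=T-\sigma_1$ and inequality (4) at $t=\sigma_2$ give

$$2\mu V(T-\sigma_1)>1,\qquad 2\mu V(\sigma_2)<d^{\gamma_2/(\gamma_2-1)}.$$

Since $\gamma_1<1<\gamma_2$, we have $x^{\gamma_1}+x^{\gamma_2}\ge x$ for all $x\ge0$. Thus $-\dot V\ge cS\ge2\mu cV$, and $\ln V$ has slope at most $-2\mu c$. Therefore

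$$2\mu c\,(T-\sigma_1-\sigma_2)\le\ln\frac{V(\sigma_2)}{V(T-\sigma_1)}<\frac{\gamma_2\ln d}{\gamma_2-1}.\qquad\square$$

## C PROOF OF THEOREM 3

We use the classical spectral gap of a tree (cf. Kesten, 1959) and the standard decay of norms under nonlinear diffusion (cf. Vázquez, 2007). Both are proved below.

*Proof.* **The objective.** Index the coordinates by the vertices of the complete binary tree of depth $n$, and let $A$ be its adjacency matrix. Set

$$H=3I-A,\qquad \mathcal L(\mathbf w)=\tfrac12\mathbf w^\top H\mathbf w.$$

For a parent $u$ and child $v$, we have $2|y_uy_v|\le y_u^2/\sqrt2+\sqrt2\,y_v^2$. Summing over edges gives $|\mathbf y^\top A\mathbf y|\le2\sqrt2\|\mathbf y\|^2$. This proves the spectral claim, and hence Assumption 1 with $\mu=3-2\sqrt2$. Start from $\mathbf w(0)=H^{-1}\mathbf 1$, so that

$$\mathbf g(0)=\mathbf 1,\qquad \dot{\mathbf g}=-HF(\mathbf g).$$

**Bounding the gradient.** For all vectors $\mathbf y,\mathbf z$,

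$$\mathbf y^\top H\mathbf z=\sum_{\text{edges }uv}(y_u-y_v)(z_u-z_v)+\sum_v(3-\deg v)\,y_vz_v.$$

Let $k\ge2$ be even, and take $y_v=g_v^{k-1}$ and $z_v=F(g_v)$. Both are odd increasing functions of $g_v$, so every term on the right is nonnegative. Hence $\frac{d}{dt}\sum_vg_v^k=-k\,\mathbf y^\top H\mathbf z\le0$, and $|g_v(t)|\le d^{1/k}$. Letting $k\to\infty$ gives $\|\mathbf g(t)\|_\infty\le1$, and so $\|F(\mathbf g)\|_\infty\le c_1+c_2$.

**Bounding the time.** Let $\pi_v=2^{-\operatorname{depth}(v)}$. Each level has total weight one, so $\pi^\top\mathbf g(0)=n+1$. The vector $H\pi$ equals $2$ at the root, $2^{-n}$ at each of the $2^n$ leaves, and zero elsewhere. Thus $\|H\pi\|_1=3$, and

$$\frac{d}{dt}\,\pi^\top\mathbf g=-(H\pi)^\top F(\mathbf g)\ge-3(c_1+c_2).$$

Since $\mathbf g(T^*)=0$, we obtain $3(c_1+c_2)T^*\ge n+1=\log_2(d+1)$. $\square$

## D THE MOMENTUM DYNAMICS

For $\mathcal L(w)=w^2/2$, both continuous-time momentum systems of [EFT] have the form

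$$\dot w=-F(m),\qquad \dot m=\kappa w-\lambda m,\qquad \kappa,\lambda>0.$$

EFToM has $\kappa=\lambda$, and PEFToM has $\kappa=1$. Consider the usual Hamiltonian (cf. Maddison et al., 2018),

$$E=\frac{\kappa w^2}2+\frac{c_1|m|^{2\gamma_1}}{2\gamma_1}+\frac{c_2|m|^{2\gamma_2}}{2\gamma_2}.$$

Differentiation gives $\dot E=-\lambda mF(m)$, so $-KE\le\dot E\le0$ with $K=2\lambda\max\{\gamma_1,\gamma_2\}$. The upper bound keeps the gradient bounded along each solution. The lower bound gives $E(t)\ge e^{-Kt}E(0)$.

If $w$ vanished from some time on, then $F(m)=0$ would force $m=0$ and $E=0$ from that time on. Hence no solution starting away from the equilibrium settles in finite time, however large $\lambda$ is. Momentum flows that do settle, by means of nonlinear damping, are given by Baranwal et al. (2022) and Shi (2026).
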